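# The Minimum Energy of Federated Meta-Learning over Multi-Access Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated meta-learning (FML) lets battery-powered devices train a common initialization over a wireless uplink. Existing designs save energy by tuning device selection and power within a fixed algorithm, which leaves open how much energy the learning task itself requires. We determine this minimum, up to polylogarithmic factors in the energy and the accuracy, for smooth non-convex objectives over Gaussian multi-access networks with arbitrary gains, resource blocks, and receive antennas. The answer is given by a convex program in the channel matrices. It is attained by an algorithm that divides the devices into silent, individually scheduled, and superposed classes without looking at their data. The converse holds for all protocols, including those with arbitrary coding, perfect feedback, unlimited local computation, and data-dependent device selection. For $n$ equal-gain devices sharing one antenna, at moderate accuracy, the minimum energy is of order $dGL\Delta/(n\varepsilon^3)$. Here $d$ is the model dimension, $G$ the gradient dissimilarity, $L$ the smoothness, $\Delta$ the initial gap, and $\varepsilon$ the target gradient norm.

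## I. Introduction

Learning at the network edge must cope with scarce data and small batteries. FML addresses the first difficulty by training a shared model that each device adapts with a gradient step [2]. The second difficulty remains, because training requires many high-dimensional uploads over a noisy channel.

Yue *et al.* [1] select devices by their estimated contribution to the loss reduction, and allocate resource blocks and power to balance this contribution against time and energy. Their guarantees concern one round of one algorithm. They leave the communication complexity and the energy cost of the whole training process for future work. Behind these problems lies a basic question: *what is the least energy with which a given network can learn, and which devices should spend it?* A protocol can compress, code across rounds, beamform, and let only the currently important devices speak. An answer must account for all these options together.

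In this paper, we answer the question for transmission energy in two steps. First, we define by a convex program a quantity $e(a)$, and show that it essentially suffices, per coordinate, for averaging the devices' vectors to relative accuracy $1/a$. Second, we prove that the energy of learning is governed by
$$
d\cdot\max_{1\le a\le G/\varepsilon}\Big(1+\frac{L\Delta}{a\varepsilon^2}\Big)e(a).
$$

Our main contributions are as follows.

- We give an algorithm that attains this energy on every network. Its device selection, transmit gains, and receive beamformers are computed before training (Theorem 1).
- We prove a converse for all protocols (Theorem 2). It bounds the *total* energy spent on a single instance, so it also covers protocols that shift the burden among devices according to their data. It applies to ordinary federated learning and to adaptation stepsizes within a polylogarithmic factor of $1/L$.
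- We evaluate the formula for orthogonal access, over-the-air computation, and antenna arrays. In symmetric networks, superposition saves a factor of up to $n$ over every orthogonal scheme, while extra antennas save at most polylogarithmic factors until their number exceeds $(n\varepsilon/G)^2$.

Section II reviews related work and Section III formulates the problem. Sections IV and V present the algorithm and the converse. Section VI treats specific uplinks, and Section VII concludes. Complete proofs are in the appendices.

## II. Related Work

Dinh *et al.* [3] and Z. Yang *et al.* [4] optimize energy and time for particular federated algorithms under orthogonal access, and Yue *et al.* [1] do so for FML. Following the work of Nazer and Gastpar [5] on computation over multiple-access channels, Zhu *et al.* [6] aggregate updates over the air using truncated channel inversion. K. Yang *et al.* [7] combine device selection with receive beamforming. Each of these works optimizes within a chosen family of schemes.

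Regarding converses, Jha [8] obtains nearly tight rates over a scalar Gaussian multiple-access channel for convex problems in which clients encode stochastic gradients. Arjevani and Shamir [9] prove round lower bounds under a structural assumption on the algorithm, and ask for bounds without it. Tyurin [10] treats non-convex problems for zero-respecting methods with random sparsification. Alistarh and Korhonen [11] allow arbitrary protocols, with bit bounds that are logarithmic in the accuracy. Braverman and Mao [12] relate energy to information cost for two parties. To our knowledge, no earlier work characterizes the energy of non-convex learning on a general Gaussian network.

Our proofs use several known ideas. The algorithm combines gradient differences [13], arranged in a tree as in [14], with Schalkwijk–Kailath refinement [15]. The hard objective hides a descent path, an idea going back to Aldous [16]. Recent work [17], [18] shows that gradient descent is query-optimal in low dimension. We need a different construction, because our devices know their losses entirely. Hiding a path from communicating parties appears in [19]. We use the gadget and block-sensitivity reduction of Göös and Pitassi [20], the Hellinger argument of [21], and a form of symmetrization [22]. Spreading a weak signal over many noisy parties is familiar from [23].

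## III. Preliminaries and Assumptions

### A. Federated Meta-Learning Problem

There are $n\ge16$ devices. Device $i$ knows a twice continuously differentiable loss $f_i:\mathbb R^d\to\mathbb R$. For a stepsize $\alpha\ge0$, define
$$
F_i(\theta)=f_i(\theta-\alpha\nabla f_i(\theta)),\qquad F=\frac1n\sum_{i=1}^nF_i .
$$
The case $\alpha=0$ is ordinary federated learning.

### B. System Model

A *network* is a finite family $\mathcal H$ of real matrices with $n$ columns, called *modes*. In channel use $\nu$, the server chooses $H_\nu\in\mathcal H$, device $i$ sends a real number $X_{\nu,i}$, and the server receives
$$
Y_\nu=H_\nu X_\nu+Z_\nu .
$$
The $Z_\nu$ are independent standard Gaussian vectors, so energy is measured in units of the noise variance.

In the OFDMA system of [1], a mode is an assignment of resource blocks, with at most one nonzero entry in each row and column. A single row models over-the-air computation, and an $r\times n$ matrix models $r$ receive antennas. Let $\kappa_i$ be the largest squared norm of column $i$ over all modes. We order the devices so that $0<\kappa_1\le\dots\le\kappa_n$.

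The downlink is free, as in [1]. The *public history* consists of a random seed and all earlier $Y_\nu$. A *protocol* has any finite number of channel uses. Its modes and its output $\hat\theta$ are measurable functions of the public history. Each $X_{\nu,i}$ is a measurable function of $f_i$ and the public history. The *energy* is $\mathbb E\sum_\nu\|X_\nu\|^2$.

### C. Assumptions

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Similarity).** $\|\nabla F_i(\theta)-\nabla F_j(\theta)\|\le G$ for all $i,j,\theta$.

**Assumption 3 (Initial Gap).** $F(0)-\inf F\le\Delta$.

Lemmas 1 and 3 of [1] derive the first two assumptions from conditions on the $f_i$. Throughout,
$$
A=G/\varepsilon\ge1,\qquad T=L\Delta/\varepsilon^2\ge1,\qquad \ell=\ln(ndAT).
$$
The letter $C$ denotes absolute constants, and "poly" denotes a quantity bounded by $\ell^C$.

### D. Problem Formulation

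A protocol is *correct* if $\|\nabla F(\hat\theta)\|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Let $E^*$ be the infimum, over correct protocols, of the worst-case energy on these instances.

Define the norm $N(\pi)=\max_{H\in\mathcal H}\|H\,\mathrm{diag}(\pi)\|$, using the spectral norm. For $a\ge1$, let
$$
\frac1{e(a)}=\min_{\substack{0\le\pi_i\le a/n\\ \sum_i\pi_i=1}}\ \max\Big\{\frac{n^2}{a^2}N(\pi)^2,\ \max_i\kappa_i\pi_i\Big\}. \tag{1}
$$
This is a convex program. We will compare $E^*$ with
$$
\mathcal E(A)=d\sup_{1\le a\le A}\Big(1+\frac Ta\Big)e(a). \tag{2}
$$

## IV. Energy-Optimal Federated Meta-Learning

### A. Device Selection

We first read a selection rule from the dual of (1). Below, $\circ$ is the entrywise product.

**Lemma 1.** *For every $a\ge1$, the devices can be partitioned into $S_0,S_1,S_2$ so that*
$$
|S_0|\le \frac{3n}a,\qquad \sum_{i\in S_1}\frac1{\kappa_i}\le3e(a),\qquad \mathbf 1_{S_2}=\sum_lc_l\,(H_l^\top b_l)\circ p_l .
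$$
*The last sum is finite, $H_l\in\mathcal H$, the $b_l$ and $p_l$ are unit vectors, $c_l>0$, and $\sum_lc_l\le3(n/a)\sqrt{e(a)}$.*

*Sketch of Proof.* Program (1) involves three norms. Duality splits the all-ones vector into three corresponding parts, which we round. See Appendix A.

Devices in $S_0$ stay silent, and those in $S_1$ are scheduled one at a time. Those in $S_2$ transmit together, with amplitudes $p_l$ and receive beamformers $b_l$.

**Lemma 2.** *Suppose device $i$ holds $v_i\in\mathbb R^d$ with $\mathbb E\|v_i\|^2\le R^2$. There is a routine $\mathrm{Avg}_{a,R}$ that estimates $\frac1n\sum_iv_i$ with root-mean-square error at most $5R/a$ and energy at most $Cd\,e(a)\ln(2a)$.*

*Sketch of Proof.* We use linear transmission for $S_2$ and successive refinement for $S_1$. See Appendix A.

### B. Algorithm

Accurate averaging is expensive, so the algorithm uses it rarely and otherwise averages small gradient differences. Let $P$ be the power of two in $[A,2A)$, let $J_0=1+\log_2P$, and let $a_0=120J_0P$.

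**Algorithm 1.**

1. Set $\theta^0=0$, $g^0=0$, and $\beta=\varepsilon\sqrt{2T}$.
2. While $\beta>\varepsilon/(12J_0)$, add $\mathrm{Avg}_{a_0,G+\beta}(\nabla F_i(0)-g^0)$ to $g^0$, and replace $\beta$ by $5(G+\beta)/a_0$.
3. For $t=1,\dots,\lceil72T\rceil$:
   - Set $\theta^t=\theta^{t-1}-\frac{\varepsilon}{6L}\,g^{t-1}/\|g^{t-1}\|$, where $0/0=0$.
   - If $P$ divides $t$, set $g^t=g^{t-1}+\mathrm{Avg}_{a_0,2G}(\nabla F_i(\theta^t)-g^{t-1})$.
   - Otherwise, let $2^j$ be the largest power of two dividing $t$, and set
   $$g^t=g^{t-2^j}+\mathrm{Avg}_{60J_02^j,\,2^j\varepsilon}\big(\nabla F_i(\theta^t)-\nabla F_i(\theta^{t-2^j})\big).$$
4. Return $\theta^t$ for a uniformly random $0\le t<\lceil72T\rceil$.

**Theorem 1.** *For every network and every $\alpha\ge0$, Algorithm 1 is correct, and*
$$E^*\le C\ell^3\,\mathcal E(C\ell A).$$

*Sketch of Proof.* Each $g^t$ accumulates at most $J_0$ averaging errors, and accuracy level $a$ is used $O(\ell(1+T/a))$ times. See Appendix B.

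## V. A Converse for Arbitrary Protocols

### A. A Hard Objective

Let $k=\lceil\log_2(nT)\rceil$ and $K=2^J-1\in[3,T]$. Number the nodes of a complete binary tree with $J$ levels by $1,\dots,K$ in post-order. Node $v$ *points to* its children and, if $v<K$, to its *successor* $v+1$.

A *cell* is a tuple $(v,y,0)$ or $(v,y,v',l,\pm1)$, where $y\in\{\pm1\}^k$, $v$ points to $v'$, and $l\le k$. A *table* assigns a bit to each cell. Given *keys* $\mathbf y=(y_1,\dots,y_K)$ in $\{\pm1\}^k$ with $y_1=\mathbf 1$, let $z(\mathbf y)$ be the table whose ones are the cells
$$
(v,y_v,0)\quad\text{and}\quad(v,y_v,v',l,y_{v',l}).
$$
Thus each key is the address at which the keys it points to are stored.

Choose $M=O(\ell)$ with $2^M\ge4dT2^k(6k+1)$. Each cell carries $4M$ signs, arranged in four strings of length $M$. Let $P_1,\dots,P_4$ be the parities of the numbers of minus signs in these strings. The signs *encode* the bit
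$$
\Gamma=P_1P_3\oplus P_2\oplus P_4 . \tag{3}
$$

Call a smooth function $\varphi$ *tame* if $\sup\|\nabla^j\varphi\|\le\Lambda_0^j(j!)^2$ for all $j\ge1$, with $1\le\Lambda_0=\text{poly}$.

**Lemma 3.** *There are $D=\mathrm{poly}$, $\tau=1/\mathrm{poly}$, and functions $V_u=V_0+Q_u$ on $\mathbb R^D$, indexed by real arrays $u$ with $4M$ entries per cell, such that:*

1. *$V_0$ is tame, $Q_u$ is linear in $u$, and $Q_u$ is tame if $\|u\|_\infty\le1$;*
2. *$V_u(0)-\inf V_u\le\mathrm{poly}\cdot K$ for every sign array $u$;*
3. *if $u$ encodes $z(\mathbf y)$ and $\|\nabla V_u(\vartheta)\|\le\tau$, then $k$ fixed coordinates of $\vartheta$ have the signs $y_K$.*

*Sketch of Proof.* One coordinate is a clock. The function decreases along it only while $O(J)$ reusable registers hold the correct keys. See Appendix C.

The next lemma turns these functions into meta-learning objectives.

**Lemma 4.** *Let $\varphi$ be tame and $\delta\ge e^{-\mathrm{poly}}$. There is $\alpha_0=1/\mathrm{poly}$ such that, for every $0\le\tilde\alpha\le\alpha_0$, some smooth $f$ makes $f(\vartheta-\tilde\alpha\nabla f(\vartheta))-\varphi(\vartheta)$ and its first two derivatives uniformly bounded by $\delta$.*

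*Sketch of Proof.* We repeatedly subtract the error. Each step halves it and uses up one derivative. See Appendix D.

### B. Distributing the Objective

We now share the array $u$ among the devices so that selecting a few of them does not help. Fix $a\ge1$ and a probability vector $\pi$ with
$$
\pi_i\le\min\{a/n,\,1/16\}. \tag{4}
$$
Let $1/\lambda$ be the objective of (1) at $\pi$.

**Lemma 5.** *Consider any set of at most $2^M/4$ cells. There is a randomized procedure that, given a sign array $u$, aborts with probability at most $0.01$, and otherwise returns arrays $x_1,\dots,x_n$ with mean $u$ and $\|x_i\|_\infty\le a\cdot\mathrm{poly}$. It has the following property.*

*Suppose $f_i$ is determined by $x_i$, and a protocol has energy at most $E$ on every resulting instance. Let $\mathrm{Out}[z]$ be the law of its output when $u$ is a uniformly random encoding of the table $z$, with output $0$ on abort. Put $\Upsilon=1+\ell^2E/\lambda$. For every $z$ and all disjoint sets of cells $B_1,B_2,\dots$ with union $W$,*
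$$
\sum_j\mathrm{TV}\big(\mathrm{Out}[z],\mathrm{Out}[z\oplus B_j]\big)^2\le\min\Big\{Cn\Upsilon,\ C\Upsilon+\frac{|W|}{1000k}\Big\}. \tag{5}
$$
*Here $z\oplus B$ is $z$ with the bits in $B$ flipped.*

*Sketch of Proof.* We add Gaussian noise that sums to zero, and reveal the inputs of all devices outside a random subset. The revealed inputs hide the parities. The subset has little energy and little beamforming gain, and the Brascamp–Lieb inequality limits what its signals reveal about $u$. See Appendix E.

### C. Main Result

**Theorem 2.** *There is an absolute constant $C$ such that the following holds with $\Lambda=\ell^C$. If $d,A,T\ge\Lambda$ and $0\le\alpha\le1/(\Lambda L)$, then for every network*
$$
E^*\ge\frac{\varrho}{\Lambda}\,\mathcal E(A/\Lambda),
$$
*where $\varrho=1$ if $A\le n$, and $\varrho=\kappa_1/\kappa_{16}$ otherwise.*

*Sketch of Proof.* We place $d/\mathrm{poly}$ independent copies of Lemma 3 side by side, with $K\approx T/(a\cdot\mathrm{poly})$. A protocol that finds the final keys must notice either a deleted pointer or a detached suffix of the path. Lemma 5 charges for both. See Appendix F.

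Since replacing $\varepsilon$ by $\varepsilon\cdot\mathrm{poly}$ rescales $A$ and $T$ by poly, Theorems 1 and 2 agree up to polylogarithmic factors in energy and accuracy. The only further gap is $\varrho$, which matters when $\varepsilon<G/n$ and at most fifteen devices are much weaker than all others.

The schedule of Algorithm 1 ignores the data. Hence, in the worst case, contribution-based selection cannot save more than these factors, even if it is combined with optimal coding.

## VI. Application to Common Uplinks

In this section, $\tilde\Theta$ hides powers of $\ell$.

**Corollary 1.** *Let $\mathcal H=\{H\}$, where $H$ has $r$ rows, all columns have squared norm $\kappa$, and $HH^\top=(n\kappa/r)I$. Under the conditions of Theorem 2,*
$$
E^*=\tilde\Theta\Big(\frac{dr}{n\kappa}\big(\bar A^2+\bar AT\big)\Big),\qquad \bar A=\min\{A,\,n/\sqrt r\}.
$$
*OFDMA with equal gains $\kappa$ obeys the same formula with $r=n$.*

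*Proof.* The Frobenius norm gives $N(\pi)^2\ge\kappa/(nr)$, and clearly $\max_i\kappa\pi_i\ge\kappa/n$. The uniform $\pi$ attains both bounds. Thus $e(a)=\min\{a^2r/n,\,n\}/\kappa$, and (2) is maximized at $a=\bar A$. OFDMA has the same norm $N$ as $H=\sqrt\kappa I$. ∎

For $r=1$ and $A\le\min\{n,T\}$, the energy is $\tilde\Theta(dGL\Delta/(n\kappa\varepsilon^3))$. For $A\le\sqrt n$, orthogonal access costs $\tilde\Theta(n)$ times more than superposition. If an array has gain $\kappa=r$, its energy is independent of $r$, up to polylogarithmic factors, as long as $r\le(n/A)^2$.

**Corollary 2.** *For OFDMA with arbitrary gains, $e(a)$ is the largest $\lambda$ such that*
$$
\sum_i\min\Big\{\frac an,\ \frac{a}{n\sqrt{\lambda\kappa_i}},\ \frac1{\lambda\kappa_i}\Big\}\ge1 .
$$
*For a network consisting of one row, put $\Sigma(j)=\sum_{i>j}1/\kappa_i$. Then*
$$
\Sigma(\lceil n/a\rceil-1)\le\frac{e(a)}{\min\{a/n,1\}^2}\le4\,\Sigma(\lfloor n/(2a)\rfloor).
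$$

*Proof.* For OFDMA, $N(\pi)=\max_i\sqrt{\kappa_i}\,\pi_i$, which gives the first claim. For one row, $N(\pi)^2=\sum_i\kappa_i\pi_i^2\le\max_i\kappa_i\pi_i$. The lower bound follows by taking $\pi_i\propto1/\max\{\kappa_i,\kappa_{\lceil n/a\rceil}\}$. For the upper bound, every feasible $\pi$ has mass at least $1/2$ on $i>n/(2a)$, and the Cauchy–Schwarz inequality applies. ∎

The truncated sum $\Sigma$ is the cost of silencing the weakest devices and inverting the other channels. Thus the cost that arises from the truncation rule of [6] is unavoidable for any code.

## VII. Conclusion

We have characterized the worst-case transmission energy of FML on Gaussian multi-access networks through the convex program (1). A fixed three-class selection rule with tree-based gradient differences attains it.

The result assumes known channels and exact local meta-gradients. It does not charge for computation or impose a deadline, and we have not optimized the logarithmic factors. It remains open to find the full energy–latency region, to remove $\varrho$, and to determine how much a prescribed Lipschitz constant for the Hessians reduces the energy.

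## Appendix A: Proofs of Lemmas 1 and 2

Put $\lambda=e(a)$ and $s=n/a$.

*Lemma 1.* Suppose the three norms
$$
\|\sigma\|_\infty,\qquad(\lambda/s)\max_i\kappa_i|\sigma_i|,\qquad\sqrt\lambda\,N(\sigma)
$$
are at most 1. Then $\|\sigma\|_1\le s$. Otherwise, $\pi=|\sigma|/\|\sigma\|_1$ would be feasible in (1) with objective below $1/\lambda$.

The dual of a maximum of norms is the infimal convolution of their duals. Hence $\mathbf 1=w^0+w^1+w^2$ with
$$
\|w^0\|_1+\frac s\lambda\sum_i\frac{|w^1_i|}{\kappa_i}+\frac{N^*(w^2)}{\sqrt\lambda}\le s .
$$
Put device $i$ in a class $S_j$ for which $w^j_i\ge1/3$. All these norms are monotone in the absolute values of the coordinates. This gives the bounds on $S_0$ and $S_1$, and $N^*(\mathbf 1_{S_2})\le3s\sqrt\lambda$.

Finally, $N(\sigma)=\max\langle\sigma,(H^\top b)\circ p\rangle$ over modes $H$ and unit vectors $b,p$. So the unit ball of $N^*$ is the convex hull of the vectors $(H^\top b)\circ p$. ∎

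*Lemma 2.* Omitting $S_0$ causes root-mean-square (RMS) error at most $3R/a$.

If $S_2\neq\emptyset$, let $c=\sum_lc_l$ and $\gamma=dc/(sR)^2$. For each $l$ and coordinate $j$, use mode $H_l$, and let each $i\in S_2$ send $\sqrt{\gamma c_l}\,p_{l,i}v_{i,j}$. Summing $\sqrt{c_l/\gamma}\,\langle b_l,Y\rangle$ over $l$ gives $\sum_{i\in S_2}v_{i,j}$ plus noise of variance $c/\gamma$. The RMS error in the mean is $R/a$. The energy is at most $\gamma cR^2\le9d\lambda$.

Each $i\in S_1$ transmits alone in its best mode, starting from the public estimate $\hat v_i=0$. In pass $p=1,\dots,\lceil\log_2(2a)\rceil$, it sends $2^p\sqrt{d/\kappa_i}\,(v_i-\hat v_i)/R$. The server adds its unbiased estimate of the residual to $\hat v_i$. The new residual has RMS norm $2^{-p}R$, so each pass costs at most $4d/\kappa_i$. Adding the three errors and the energies proves the lemma. ∎

## Appendix B: Proof of Theorem 1

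We have $\|\nabla F(0)\|^2\le2L\Delta$. By Lemma 2, $\beta$ therefore bounds the RMS error of $g^0$ throughout step 2. Each new value of $\beta$ is at most $\varepsilon/(24J_0)+\beta/24$, so the loop makes $O(\ell)$ calls.

We show by induction that every $g^t$ has RMS error at most $\varepsilon/12$. If $P$ divides $t$, the inputs have RMS norm at most $G+\varepsilon/6+\varepsilon/12\le2G$, so the error is at most $\varepsilon/(12J_0)$. Otherwise, the inputs have norm at most $2^j\varepsilon$, and the call adds at most $\varepsilon/(12J_0)$ to the error of $g^{t-2^j}$. At most $J_0-1$ such steps lead back to a multiple of $P$. This completes the induction.

With $\eta=\varepsilon/(6L)$, smoothness gives
$$
F(\theta^{t+1})\le F(\theta^t)-\eta\|\nabla F(\theta^t)\|+2\eta\|g^t-\nabla F(\theta^t)\|+L\eta^2/2 .
$$
Averaging over $t$ yields $\mathbb E\|\nabla F(\hat\theta)\|\le\varepsilon/12+\varepsilon/6+\varepsilon/12=\varepsilon/3$. Markov's inequality proves correctness.

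The algorithm uses $O(\ell)$ values of $a$, all at most $C\ell A$. Each is used $O(\ell(1+T/a))$ times, at cost $O(\ell d\,e(a))$ per call. ∎

## Appendix C: Proof of Lemma 3

### A. Building Blocks

Let $\chi(t)=(1+e^{1/t-1/(1-t)})^{-1}$ on $(0,1)$, extended by 0 on the left and 1 on the right. Then $\chi(1-t)=1-\chi(t)$ and $\chi'\ge\min\{\chi,1-\chi\}$. Define
$$
\sigma(t)=\int_0^t\big(1-\chi(|t'|-2)\big)dt',\qquad\Psi(t)=\int_0^t\sigma,\qquad\omega(\xi)=\chi(8\|\xi\|-1).
$$
The following facts are immediate.

- **(B1)** $|\sigma|\le3$, $0\le\sigma'\le1$, and $\sigma(t)=t$ on $[-2,2]$.
- **(B2)** If $|y|\le1$, then $\sigma(t)-y\sigma'(t)$ has the sign of $t-y$ and modulus at least $\min\{1,|t-y|\}$.
- **(B3)** $\omega=0$ for $\|\xi\|\le1/8$, and $\omega=1$ for $\|\xi\|\ge1/4$. Its gradient is a nonnegative multiple of $\xi$, of norm at least $\min\{\omega,1-\omega\}$.

These functions are tame, since $e^{-1/t}$ is in the Gevrey class of order two. By the Leibniz and Faà di Bruno formulas, tameness is preserved by composition, by products of two poly-bounded functions, and by sums with poly many nonzero terms near each point.

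### B. Clock and Registers

Add a node $K+1$ whose only child is $K$. Write $v^+$ for the parent of $v$, and let $r_v=2^{\text{height}(v)}$, with leaves at height 0. Post-order gives $r_v\le2r_{v-1}$.

Let $s\in\mathbb R$ be the clock coordinate. Starting at $s=0$, lay out consecutive *epochs* $1,\dots,K+1$. Epoch $v$ consists of six *slots* of length $r_v$. Let $\chi_{v,j}(s)$ be $\chi$ rescaled to rise during slot $j$ of epoch $v$. The epochs have total length $O(JK)$. The *life* of $v\le K$ runs from the start of epoch $v$ to the end of epoch $v^+$, and has length $O(Jr_v)$.

Use one *register* of $k$ coordinates for each height and each side (left or right child), counting $K$ as a left child. Nodes sharing a register have lives with disjoint interiors. Let $\xi_v$ be the register of $v$ divided by $r_v$. Put $\omega_v=\omega(\xi_v-y_v)$ for $1\le v\le K$, and set $\omega_0=0$ and $\omega_{K+1}=1$.

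Let $B=Ck^4$ with $C$ large. With the convention $\chi_{(K+1)^+,4}=0$, define
$$
m_v(s)=3B\int_0^s\chi_{v,3}(1-\chi_{v^+,4}),\qquad W_v=m_v+\chi_{v,4}\sum_{v'\text{ child of }v}W_{v'},\qquad w_v=(1-\chi_{v^+,4})W_v .
$$
Each $W_v$ is nondecreasing. Summing over descendants gives $W_v=O(BJ^2r_v)$ for $v\le K$. Where $\chi_{v,4}>0$, each child has $W_{v'}=m_{v'}+\text{const}$. Hence $|w_v'|=O(BJ^2)$, and $w_v/r_v$ is a tame function of $s/r_v$.

The *arcs* of epoch $v\le K$ go from $v-1$ to $v$, and from $v$ to its children. Put $g_v=\chi_{v,2}-\chi_{v,5}$ and
$$
\Phi=-Bs+\sum_{\text{registers}}r\sum_l\Psi(\xi_l)+\sum_{v=1}^{K+1}w_v\omega_v-\sum_{v=1}^Kg_v\sum_{\substack{\text{arcs }i\to j\\ \text{of epoch }v}}r_j(1-\omega_i)\sum_l\big(3+y_{j,l}\,\sigma(\xi_{j,l})\big).
$$

**Claim.** *If $\|\nabla\Phi\|\le1/(32\sqrt k)$, then $\mathrm{sign}\,\xi_K=y_K$.*

*Proof.* Call $v$ *young* during slot 3 of epoch $v$, *retiring* during slot 4 of epoch $v^+$, and *mature* in between. Node $K+1$ never retires. At any time, all other nodes have $w_v=w'_v=0$.

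For a young, mature, or retiring $v\le K$, the derivative of $\Phi$ in coordinate $l$ of its register is
$$
\sigma(\xi_{v,l})-\gamma\,y_{v,l}\,\sigma'(\xi_{v,l})+(\tilde w/r_v)\,\partial_l\omega(\xi_v-y_v). \tag{6}
$$
Here $\tilde w\ge w_v$, because arcs leaving $v$ add nonnegative multiples of $\omega_v$. At most one arc $i\to v$ belongs to the current epoch. If there is one, $\gamma$ is $1-\omega_i$ times the current $g$; otherwise $\gamma=0$.

A mature node has $w_v\ge Br_v$. So (6) and (B3) give $\min\{\omega_v,1-\omega_v\}\le\eta:=5\sqrt k/B$. Call a node *valid* if $\omega_v\le\eta$.

In slots 3 and 4, an arc from a valid node to $v$ has $\gamma\ge1-\eta$. Then (6), (B2), and (B3) give $|\xi_{v,l}-y_{v,l}|\le\eta+1/(32\sqrt k)$ for all $l$. Therefore:

$(*)$ *in slots 3 and 4, an arc from a valid node to $v$ forces $\omega_v=0$.*

Now consider the clock. Let $\bar\omega_v$ be $\omega_v$ rounded to 0 or 1 if $v$ is mature, and $\omega_v$ otherwise. Since $J\le k$,
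$$
\partial_s\Phi=-B+\sum_vw_v'\bar\omega_v+O(k^4),
$$
with a constant independent of $B$.

Young nodes have $w_v'\ge0$, and mature nodes have $w_v'\ge3B$. Retiring nodes are the children of the node $v$ whose slot 4 is current, and this $v$ is mature. If $v$ is valid, they contribute zero by $(*)$. If it is not, then $v$ and its children together contribute at least $3B$, because
$$
w_v'\ge3B+\chi_{v,4}'\sum_{v'}W_{v'},\qquad w_{v'}'\ge-\chi'_{v,4}W_{v'} .
$$
So an invalid mature node would give $\partial_s\Phi\ge B$. Hence all mature nodes are valid.

By $(*)$, retiring nodes then contribute zero. So does a young node $v\le K$, since $v-1$ is mature or equals 0. Thus $\partial_s\Phi\le-B/2$ unless $K+1$ is young. In that case $K$ is mature and valid, so $\|\xi_K-y_K\|<1/4$. ∎

### C. Linear Dependence on the Signs

Write $\Phi=\Phi_0+\sum_cz_c(\mathbf y)\phi_c$, where
$$
\phi_{(v,y,0)}=-w_v\big(1-\omega(\xi_v-y)\big),\qquad\phi_{(v,y,v',l,\pm1)}=-g\,r_{v'}\big(1-\omega(\xi_v-y)\big)\big(3\pm\sigma(\xi_{v',l})\big).
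$$
Here $g$ belongs to the epoch of the arc $v\to v'$. Neither $\Phi_0$ nor $\phi_c$ depends on the keys, since $y_1$ is fixed.

For a cell $c=(v,y,\dots)$, we have $|\phi_c|\le\mathrm{poly}\cdot r_v$. The function
$$
\psi_c=(\chi_{v,1}-\chi_{v^+,6})\big(1-\omega((\xi_v-y)/2)\big)
$$
equals 1 on the support of $\phi_c$.

Group the cells into $2J(6k+1)$ *lanes* by register and type. The type is 0, or the triple formed by the role of $v'$ (successor, left child, or right child), $l$, and the sign. Within a lane, at most one $\psi_c$ is nonzero at any point.

Give each lane $4M$ new coordinates, and let $\zeta$ be their vector divided by the scale $r$ of its register. Let $\tilde\Gamma(\zeta)$ be the multilinear extension of (3), viewed as a function of the signs, evaluated at $(2\chi(\zeta_j+1/2)-1)_j$. It equals $\Gamma(\mathrm{sign}\,\zeta)$ when all $|\zeta_j|\ge1/2$. With $c$ ranging over the lane, put $h_j=\sum_cu_{c,j}\psi_c$ and
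$$
V_u=\Phi_0+\sum_{\text{lanes}}\Big[\tilde\Gamma(\zeta)\sum_c\phi_c+B'r\sum_{j=1}^{4M}\Big(\Psi(\zeta_j)-\sigma(\zeta_j)h_j+\tfrac12\sum_c\psi_c^2\Big)\Big],
$$
where $B'=\mathrm{poly}$ is chosen below. This is affine in $u$, and the dimension $D$ is poly.

Each summand has the form $r\ge1$ times a tame function of coordinates divided by numbers at least $r/2$. Only poly many summands are nonzero near any point. This proves property 1.

For property 2, $-Bs+w_{K+1}(s)\ge-\mathrm{poly}\cdot K$, because $w_{K+1}'\ge3B$ after the last epoch. The terms containing $\Psi$ are nonnegative and vanish at 0. The remaining terms are bounded by $\mathrm{poly}\cdot K$.

For property 3, let $\|\nabla V_u\|\le\tau\le1$. The derivative in a lane coordinate is
$$
r^{-1}\partial_j\tilde\Gamma(\zeta)\sum_c\phi_c+B'\big(\sigma(\zeta_j)-h_j\sigma'(\zeta_j)\big).
$$
The first term is at most poly. By (B2), a large enough $B'$ forces $|\zeta_j-h_j|\le1/4$ for all $j$.

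If the point lies in the support of some $\phi_c$ of the lane, then $h=u_c$. So $\tilde\Gamma=z_c(\mathbf y)$ near $\zeta$. Otherwise, all $\phi_c$ of the lane vanish near the point. In both cases the first term is zero, and hence $|\zeta_j-h_j|\le\tau/B'$.

Since $\sum_c\psi_c^2=h_j^2$ for sign arrays, the gradient of $V_u$ in the clock and registers is
$$
\nabla\Phi+B'\sum_{\text{lanes}}r\sum_j(h_j-\zeta_j)\nabla h_j .
$$
As $\|\nabla h_j\|=O(1/r)$, the second term has norm at most $\mathrm{poly}\cdot\tau$. For a suitable $\tau=1/\mathrm{poly}$, the Claim applies. ∎

## Appendix D: Proof of Lemma 4

Fix an integer $p\ge2$ and put $\rho=1/(8p\Lambda_0)$. For $q\le p$, define
$$\|g\|_q=\sum_{j=0}^q\frac{\rho^j}{j!}\sup\|\nabla^jg\|.$$
Tameness gives $\|\nabla\varphi\|_p\le2\Lambda_0$. The definition, the Leibniz formula, and the Faà di Bruno formula give, respectively,
$$
\|\nabla g\|_{q-1}\le\frac p\rho\|g\|_q,\qquad\|\langle g,h\rangle\|_q\le\|g\|_q\|h\|_q,\qquad\|g(\cdot+h(\cdot))\|_q\le\Big(1+\frac{\|h\|_q}\rho\Big)^q\|g\|_q .
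$$
The last factor is at most 3 if $\|h\|_q\le\rho/p$.

Let $\tilde\alpha\le\alpha_0:=\rho/(36p\Lambda_0)$. Starting from $f_0=\varphi$, define
$$
\epsilon_i(\vartheta)=f_i(\vartheta-\tilde\alpha\nabla f_i(\vartheta))-\varphi(\vartheta),\qquad f_{i+1}=f_i-\epsilon_i .
$$
The fundamental theorem of calculus gives $\|\epsilon_0\|_p\le12\tilde\alpha\Lambda_0^2$ and
$$
\epsilon_{i+1}=\tilde\alpha\int_0^1\Big[\big\langle\nabla f_i(\vartheta-\tilde\alpha\nabla f_i+t\tilde\alpha\nabla\epsilon_i),\nabla\epsilon_i\big\rangle+\big\langle\nabla\epsilon_i(\vartheta-t\tilde\alpha\nabla f_{i+1}),\nabla f_{i+1}\big\rangle\Big]dt .
$$
Let $q=p-i-1$. As long as $\|\nabla f_i\|_q$ and $\|\nabla f_{i+1}\|_q$ are at most $3\Lambda_0$, the displacements have norm at most $\rho/p$. Hence
$$
\|\epsilon_{i+1}\|_q\le18\tilde\alpha\Lambda_0\frac p\rho\|\epsilon_i\|_{q+1}\le\tfrac12\|\epsilon_i\|_{q+1}.
$$
The total change in $\nabla f_i$ is at most $24\tilde\alpha\Lambda_0^2p/\rho\le\Lambda_0$, so the condition persists by induction. Thus the derivatives of $\epsilon_{p-2}$ of orders 0, 1, and 2 are at most $2^{3-p}\rho^{-2}$. This is below $\delta$ for some $p=\mathrm{poly}$, and we take $f=f_{p-2}$. ∎

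## Appendix E: Proof of Lemma 5

We use two published inequalities.

- **Matrix Chernoff** [25, Theorem 5.1.1]. If $M_j$ are independent positive semidefinite matrices of dimension at most $n$ with $\|M_j\|\le\kappa$, then $\mathbb E\|\sum M_j\|\le2\|\sum\mathbb EM_j\|+\kappa\ln n$.
- **Gaussian Brascamp–Lieb, entropy form** [24]. Let $\gamma$ be the standard Gaussian law on a Euclidean space. If orthogonal projections $\mathsf P_j$ satisfy $c\sum_j\mathsf P_j=I$, then $c\sum_j\mathrm{KL}(\mathsf P_j\mu\|\mathsf P_j\gamma)\le\mathrm{KL}(\mu\|\gamma)$ for every law $\mu$.

### A. Choosing the Devices

List the entries of $\pi$ in decreasing order. By (4), the first $\lfloor\max\{n/(2a),8\}\rfloor$ entries have mass at most $1/2$. Comparing the rest with the harmonic series, we find $n'>\max\{n/(2a),8\}$ such that the $n'$-th entry is at least $1/(2\ell n')$.

Let $U$ be the set of the first $n'$ devices in this list, and let $s=n/(12a)<n'/6$. Write $H_U$ for the columns of $H$ in $U$. For every mode,
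$$
\|H_U\|^2\le\frac{\ell^2n'^2}{s^2\lambda},\qquad\kappa_U:=\max_{i\in U}\kappa_i\le\frac{2\ell n'}\lambda . \tag{7}
$$

Choose integers $m,g,q$ as follows.

- If $s^2\le n'/8$, take $q=1$, $m=\lceil s^2\rceil+1$, and $g=\lfloor n'/(2m)\rfloor$.
- Otherwise, take $g=1$, $m=\lfloor n'^2/(16s^2)\rfloor$, and $q=\lfloor n'/(2m)\rfloor$.

In both cases $m\ge2$, $g,q\ge1$, $2mgq\le n'$, and $q\sqrt m\ge s$. From $U$, form two *sides*. Each side has $m$ *groups*, each group has $g$ *clusters*, and each cluster has $q$ devices.

### B. The Shares

The first $2M$ signs of each cell belong to the first side, and the rest to the second. Put $R^2=64000Mk$ and $\mu=\sqrt m/R$.

For each sign $u$, draw independent standard normals $N_j$ for the $mg$ clusters of its side, and let $\bar N$ be their mean. Cluster $j$ gets the *share*
$$
\tilde x_j=\frac{\mu u}{mg}+N_j-\bar N .
$$
At this position, the devices of cluster $j$ get $n\tilde x_j/(q\mu)$, and all devices outside the side get 0. The shares sum to $\mu u$, so the mean over devices is $u$. Also, $n/(q\mu)\le12aR$.

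A cluster raises an abort flag if any of its shares exceeds a poly threshold in modulus. We choose the threshold so that each flag has probability at most $n^{-3}$. The abort probability is then below $0.01$, and the joint entropy of the flags is at most 1. After an abort, all devices are silent.

### C. A Random Live Set

Independently of the inputs and the run, choose one *live* cluster uniformly from each group. Let $S$ be the set of their devices, and define
$$
\mathcal C=\sum_\nu\|H_{\nu,S}\|^2\,\|X_{\nu,S}\|^2 .
$$
By independence, $\mathbb E\,\mathcal C\le(E/g)\max_{H,i}\mathbb E[\|H_S\|^2\mid i\in S]$. We claim that
$$
\mathbb E\,\mathcal C\le Cm\ell^2E/\lambda . \tag{8}
$$
If $s^2>n'/8$, this follows from (7) and $m\ge n'^2/(32s^2)$.

Otherwise, apply the matrix Chernoff inequality to the outer products of the columns chosen in the other groups. The conditional expectation is at most $2\|H_U\|^2/g+2\ell\kappa_U$. Since $g\ge n'/(4m)$,
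$$
\mathbb E\,\mathcal C\le CmE\Big(\frac{m\max_H\|H_U\|^2}{n'^2}+\frac{\ell\kappa_U}{n'}\Big).
$$
Now (8) follows from $m\le s^2+2$, $\|H_U\|^2\le n'\kappa_U$, and (7).

Given the inputs outside $S$, we can simulate the channel exactly. Each live device reveals
$$
Y'_{\nu,i}=\|H_{\nu,S}\|X_{\nu,i}+Z'_{\nu,i},
$$
with independent standard normal noise. To obtain $Y_\nu$, multiply $Y'_\nu$ by the contraction $H_{\nu,S}/\|H_{\nu,S}\|$ (zero if $H_{\nu,S}=0$), add the signals of the other devices, and add independent Gaussian noise that completes the covariance to $I$.

Let $\Pi$ consist of the flags, the seed, all $Y'_\nu$, and the standard normals generating the added noise. Given $S$ and the non-live shares, it has two properties.

- **(P1)** Its conditional density given the live shares is a product $\prod_jq_j(\tilde x_j,\Pi)$ over the live clusters.
- **(P2)** Given the shares and flags, its divergence from the law in which all $Y'_\nu$ are pure noise is half the conditional expectation of $\mathcal C$.

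Both follow from the chain rule over channel uses.

### D. Information About the Parities

Fix $z$ and $W$. Let $u_W$ and $P_W$ be the signs and parities of the cells in $W$. Let $\Omega_0$ consist of $S$ and all signs and shares outside $W$. Let $O$ be the non-live shares in $W$, let $\tilde x$ be the live shares in $W$, and put $\Omega=(\Omega_0,O)$.

First, $O$ almost hides $P_W$. The non-live shares of one sign are Gaussian, with mean $\mu u\mathbf 1/(mg)$ and covariance $I-\mathbf 1\mathbf 1^\top/(mg)$. The Mahalanobis distance between the two possible means is at most $2\mu/\sqrt m=2/R$. So the two laws have total variation distance at most $1/2$.

Consequently, $O$ can be generated after erasing each sign independently with probability $1/2$. A string with an erased sign reveals nothing about its parity. There are at most $2^M$ strings, so $I(P_W;O\mid\Omega_0)\le1$. Therefore
$$
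I(P_W;O,\Pi\mid\Omega_0)\le1+I(u_W;\Pi\mid\Omega). \tag{9}
$$

By (P2), (8), and the entropy bound on the flags,
$$
I(u_W;\Pi\mid\Omega)+I(\tilde x;\Pi\mid u_W,\Omega)\le1+\tfrac12\mathbb E\,\mathcal C\le Cm\Upsilon . \tag{10}
$$

We next remove the factor $m$ from the first term. Condition on $\Omega$ and $u_W$. After subtracting a vector determined by $\Omega$, the $m$ live shares of a sign $u$ equal $(\mu u/m)\mathbf 1$ plus a standard Gaussian vector on the hyperplane $\mathbf 1^\perp\subset\mathbb R^m$.

Put $c=1-1/m$. Projecting the coordinate vectors onto $\mathbf 1^\perp$ gives $m$ lines, whose orthogonal projections satisfy $c\sum_j\mathsf P_j=I$. Take the direct sum over all signs on both sides. Applying the Brascamp–Lieb inequality to the posterior law given $\Pi$, and averaging, gives
$$
c\sum_jI(\tilde x_j;\Pi)\le I(\tilde x;\Pi). \tag{11}
$$

Let $\gamma=\mathcal N(0,cI)$. Let $\mathcal L_0$ be the law of $\Pi$ when the shifted $\tilde x_j$ are replaced by independent samples from $\gamma$. It does not depend on $u_W$. By (P1), its density is $\prod_j\bar q_j$, where $\bar q_j=\int q_j\,d\gamma$. Hence
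$$
\mathrm{KL}(\mathrm{law}(\Pi)\|\mathcal L_0)=\sum_j\mathbb E\ln\frac{q_j(\tilde x_j,\Pi)}{\bar q_j(\Pi)}-I(\tilde x;\Pi).
$$
By the Gibbs variational inequality, the $j$-th summand is at most
$$
\mathbb E\,\mathrm{KL}(\mathrm{law}(\tilde x_j\mid\Pi)\|\gamma)=I(\tilde x_j;\Pi)+\frac{2M|W|(\mu/m)^2}{2c}.
$$
Sum over the $2m$ live clusters and use (11). The divergence is at most $I(\tilde x;\Pi)/(m-1)+4M|W|/R^2$. Averaging over $u_W$ and $\Omega$, and using (10), we obtain
$$
I(u_W;\Pi\mid\Omega)\le C\Upsilon+\frac{|W|}{16000k}. \tag{12}
$$

### E. From Information to Sensitivity

This step follows [20], [21]. For each set $B_j$ independently, let a fair coin $D_j$ select one of two bits $v_j,w_j$. The selected bit is uniform, and the other is 0. For each cell $c\in B_j$, draw uniform bits $\rho_1,\rho_2,\rho_3$ and set
$$
P_1=v_j\oplus\rho_1,\quad P_2=\rho_2v_j\oplus\rho_3,\quad P_3=w_j\oplus\rho_2,\quad P_4=\rho_1w_j\oplus\rho_1\rho_2\oplus\rho_3\oplus z_c .
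$$
For any fixed $(v_j,w_j)$, these parities are uniform subject to $\Gamma=z_c\oplus v_jw_j$. Each side then draws its signs uniformly given its parities, and draws its shares. Since $v_jw_j=0$, this generates exactly the experiment for the table $z$.

Write $\Pi'=(O,\Pi)$. Data processing and conditional independence give
$$
I(P_W;\Pi'\mid\Omega_0)\ge\sum_jI(v_j,w_j;\Pi'\mid D,\rho,\Omega_0). \tag{13}
$$

Fix $j$, $\rho$, $\Omega_0$, and the coins other than $D_j$. Let $\mathcal L_{vw}$ be the law of $\Pi'$ when $(v_j,w_j)$ is set to $(v,w)$. The two sides now have independent inputs. By (P1), the density of $\mathcal L_{vw}$ is a factor depending on $v$ times a factor depending on $w$.

For the Hellinger distance $\mathsf h$, normalized by $\mathsf h^2=1-\int\sqrt{pp'}$, this gives $\mathsf h(\mathcal L_{10},\mathcal L_{01})=\mathsf h(\mathcal L_{00},\mathcal L_{11})$. Using $\mathrm{KL}\ge2\mathsf h^2$ and the triangle inequality, the conditional information in the $j$-th term of (13) is at least
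$$
\tfrac14\big(\mathsf h^2(\mathcal L_{00},\mathcal L_{10})+\mathsf h^2(\mathcal L_{00},\mathcal L_{01})\big)\ge\tfrac18\mathsf h^2(\mathcal L_{00},\mathcal L_{11})\ge\tfrac1{16}\mathrm{TV}(\mathcal L_{00},\mathcal L_{11})^2 .
$$

The output is a function of $(\Omega_0,\Pi')$. After averaging over the fixed variables, its law is $\mathrm{Out}[z]$ under $\mathcal L_{00}$ and $\mathrm{Out}[z\oplus B_j]$ under $\mathcal L_{11}$. By convexity, the left side of (5) is at most $16\,I(P_W;\Pi'\mid\Omega_0)$. Combining (9) with (10) and (12) proves both bounds. ∎

## Appendix F: Proof of Theorem 2

All poly bounds above are uniform in $K\le T$, and $\Lambda$ is chosen after them. Fix a correct protocol with worst-case energy $E$, a number $1\le a\le A/\Lambda$, and $\pi$ satisfying (4). We prove
$$
E\ge\lambda d\,(1+T/a)/\mathrm{poly}. \tag{14}
$$

This implies the theorem. If a minimizer of (1) satisfies (4), we may take $\lambda=e(a)$. This is always so when $A\le n$. Otherwise, the minimizer has an entry above $1/16$, so $a>n/16$ and $e(a)\le16/\kappa_1$. The uniform vector on the 16 weakest devices then satisfies (4), and has $\lambda\ge1/(16\kappa_{16})\ge\varrho\,e(a)/256$.

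### A. The Term $\lambda d$

Use $b=\lfloor d/(4M)\rfloor$ cells, and regard their signs as a vector in $\mathbb R^d$ padded with zeros. Let $x_i$ be the arrays of Lemma 5 and let $\rho=4\varepsilon/(L\sqrt b)$. Since $\alpha L\le4/27$, some $h>0$ satisfies $h(1-\alpha h)^2=L$. Take $f_i=\frac h2\|\theta-\rho x_i\|^2$. Then
$$
F_i=\tfrac L2\|\theta-\rho x_i\|^2,\qquad\nabla F=L(\theta-\rho u).
$$
The dissimilarity is at most $a\varepsilon\cdot\mathrm{poly}\le G$, and the gap is $32M\varepsilon^2/L\le\Delta$. So the instance is admissible.

With probability at least $0.6$, there is no abort and the protocol succeeds. Rounding $\hat\theta$ then decodes all but $b/16$ cells. For a uniform table $z$, an average cell is therefore decoded correctly with probability at least $9/16$.

It follows that $\mathrm{TV}(\mathrm{Out}[z],\mathrm{Out}[z\oplus\{c\}])$ has average at least $1/8$ over $z$ and $c$. Inequality (5) gives $b/64\le C\Upsilon+b/1000$. Since $d\ge\Lambda$, we conclude that $E\ge\lambda d/\mathrm{poly}$.

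### B. Instances for the Term $\lambda dT/a$

Split $\theta$ into $b=\lfloor d/D\rfloor$ blocks $\theta_\beta\in\mathbb R^D$, ignoring leftover coordinates. Give each block its own cells, and apply Lemma 5 to all cells together.

The functions $\varphi_{i,\beta}=(V_0+Q_{x_{i,\beta}})/a$ are tame. Let $\Lambda_1=\mathrm{poly}$ exceed by at least 1 both their first two derivative bounds and the poly factor in property 2 of Lemma 3. Let $f_{i,\beta}$ be given by Lemma 4, with $\delta=\tau/(2a)$ and $\tilde\alpha=\alpha L/\Lambda_1$. Define
$$
f_i(\theta)=\gamma a\sum_\beta f_{i,\beta}(\theta_\beta/\rho),\qquad\text{where}\quad\frac\gamma\rho=\frac{8\varepsilon}{\tau\sqrt b},\quad\frac{\gamma a}{\rho^2}=\frac L{\Lambda_1}.
$$
The adaptation step acts separately on each block, with normalized stepsize $\tilde\alpha$. Hence
$$
F(\theta)=\gamma\sum_\beta(V_{u_\beta}+\epsilon_\beta)(\theta_\beta/\rho),\qquad|\epsilon_\beta|,\ \|\nabla\epsilon_\beta\|\le\tau/2 .
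$$

Each $F_i$ is $L$-smooth, and $\|\nabla F_i\|\le8a\Lambda_1\varepsilon/\tau\le G/2$. The gap is at most
$$
\gamma b\Lambda_1K=\Lambda_2\,aK\varepsilon^2/L,\qquad\text{where }\Lambda_2=64\Lambda_1^2/\tau^2 .
$$
If $T/a<3\Lambda_2$, then Part A already proves (14). Otherwise, take the largest $K=2^J-1\le T/(a\Lambda_2)$. Assumptions 1–3 then hold for *every* table, whenever there is no abort.

If $\|\nabla F(\hat\theta)\|\le\varepsilon$, all but $b/16$ blocks satisfy $\|\nabla V_{u_\beta}(\hat\theta_\beta/\rho)\|\le\tau$. Let $\hat y_\beta$ be the signs of the $k$ coordinates in property 3 of Lemma 3, with $\mathrm{sign}\,0=1$.

### C. The Hybrid Argument

For $1\le v<K$, define two modifications of $z(\mathbf y)$.

- The *cut* table at $v$ sets to zero the $k$ ones that record the successor key of $v$.
- The *prefix* table at $v$ also sets to zero all cells of nodes after $v$. It depends only on $y_1,\dots,y_v$.

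Independently for each block, draw uniform keys $y_2,\dots,y_K$. With probability $1/2$, use the *full* table $z(\mathbf y)$. Otherwise, use the prefix table at a uniform $v<K$.

Let $p_\beta$ be the probability that $\hat y_\beta=y_K$, given that block $\beta$ is full. Let $p_{\beta,v}$ be the same probability when its table is replaced by the cut table at $v$. For a prefix table, this probability is $2^{-k}$.

On every table, the protocol succeeds with probability at least $0.6$. By Lemma 3,
$$
\tfrac12\sum_\beta p_\beta\ge0.6\cdot\frac b2-\frac b{16}.
$$
So the mean of the $p_\beta$ is at least $0.475$.

First, consider the sets that cut a full block at one node. They are disjoint over blocks and nodes, and have total size at most $b(K-1)k$. The second bound in (5) and Jensen's inequality give
$$
\frac12\sum_{\beta,v}(p_\beta-p_{\beta,v})^2\le C\Upsilon+\frac{b(K-1)}{1000}. \tag{15}
$$

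Second, consider a block with a prefix table at $v$. For each $o\in\{\pm1\}^k$, replace its later keys by $o\circ y_{v+1},\dots,o\circ y_K$, and take the set of ones of the nodes after $v$ for these keys. These $2^k$ sets are disjoint, because their addresses differ. Flipping one of them produces the cut table at $v$ for the modified keys, which are again uniformly distributed. The first bound in (5) and Jensen's inequality give
$$
\frac{2^k}{2(K-1)}\sum_{\beta,v}(p_{\beta,v}-2^{-k})^2\le Cn\Upsilon . \tag{16}
$$

Since $2^k\ge nK\ge48$, inequalities (15) and (16) yield
$$
\frac{b(K-1)}5\le\sum_{\beta,v}(p_\beta-2^{-k})^2\le C\Upsilon+\frac{b(K-1)}{250}.
$$
Thus $1+\ell^2E/\lambda\ge bK/C$. Because $d\ge\Lambda$, the number $b$ is large enough to absorb the additive 1. Hence $E\ge\lambda dT/(a\cdot\mathrm{poly})$. Together with Part A, this proves (14) and the theorem. ∎
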